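# Approximating the ferromagnetic Ising partition function in nearly quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomised algorithm which approximates the partition function of a ferromagnetic Ising system on $n$ sites within ratio $1+\epsilon$, using $\mathrm O(n^2\epsilon^{-2}\log^6(n/\epsilon))$ arithmetic operations. The interactions and the external fields may be any non-negative numbers, and the bound is independent of them, of the temperature and of the interaction graph. The same run approximates the partition function simultaneously for all values of an additional non-negative uniform field. For fixed $\epsilon$, and interactions presented as a matrix, the running time is optimal up to logarithmic factors.

The algorithm follows one trajectory of a process on spanning subgraphs while the field is lowered. Its analysis uses a covariance inequality for the number of odd-degree vertices, whose constant is independent of the system. No bound on the mixing time is needed.

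**Keywords:** Ising model, ferromagnetism, partition function, approximation algorithms, canonical paths, annealed importance sampling.

## 1 Summary

This paper concerns the time needed to approximate the partition function of a ferromagnet. There are $n$ sites, each carrying a spin $\sigma_i=\pm1$. Each pair of sites has an interaction $J_{ij}\ge0$, and each site has an external field $h_i\ge0$; the inverse temperature is absorbed into these numbers. The *partition function* is

$$Z=\sum_{\sigma}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big).$$

We write $m$ for the number of non-zero interactions, and use $\tilde{\mathrm O}$ to hide powers of $\log(n/\epsilon)$.

Jerrum and Sinclair [15] gave the first *fully polynomial randomised approximation scheme* (fpras) for $Z$, in the case of a uniform field. It runs in time $\mathrm O(\epsilon^{-2}m^3n^{11}\log n)$, and they observed that a sharper eigenvalue bound saves a factor $n^4$. Their method replaces spin configurations by spanning subgraphs of the interaction graph. It samples subgraphs from a rapidly mixing Markov chain at a decreasing sequence of fields.

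Later work has concentrated on sampling. Randall and Wilson [22] showed how to sample spins, and rapid mixing was proved for the worm process [7] and the random-cluster dynamics [11]. Chen and Zhang [6] found a nearly linear sampler for fields and interactions bounded away from zero, but its guarantee deteriorates as the field vanishes. At zero field, Feng, Guo and Zhang [9] recently obtained an $\tilde{\mathrm O}(n^2)$ sampler for arbitrary graphs whose edges share one fixed interaction. The standard reductions from counting to sampling [23, 17] call for $\tilde{\mathrm O}(n\epsilon^{-2})$ samples on their sparsified graph, which leads to an fpras with running time $\tilde{\mathrm O}(n^3\epsilon^{-2})$. This is the best earlier bound we know that covers all graphs and all temperatures at zero field.

Here we obtain an fpras with running time

$$\mathrm O\big(n^2\epsilon^{-2}\log^6(n/\epsilon)\big)$$

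for all non-negative interactions and fields, counting arithmetic operations as in [15]. Up to logarithms, this is what the standard reductions would deliver from a linear-time sampler. For fixed $\epsilon$ it is also, up to logarithms, the time needed to read the matrix $(J_{ij})$. Moreover, one run gives the partition function for every value of an additional non-negative uniform field.

We work with the subgraphs of [15], but we do not draw independent samples. Instead we follow a single trajectory while the field decreases continuously, and record the odd-degree vertices along the way. The resulting estimator is that of Jarzynski [14] and Neal [20]. In a weak field odd vertices are scarce, and our process spends most of its effort moving them, in the spirit of the worm algorithm [21].

The saving comes from the fact that only one observable has to be controlled, namely a weighted count of odd vertices. The difference between its values on two subgraphs is a sum of bounded contributions from edge-disjoint paths in their symmetric difference. We switch these paths separately. An edge identifies the path containing it, so neither the number of paths nor their length enters the resulting inequality (Theorem 6). With the right transition rates the field does not enter either, while the mean number of transitions per unit time stays bounded by the total edge weight.

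Several ideas are borrowed. Encoding a path by a complementary subgraph is due to Jerrum and Sinclair. The closest precedent for Theorem 6 is the edge-count inequality of [9], which also bounds the covariance with one observable by switching within a symmetric difference. That inequality concerns monotone functions of the random-cluster model and carries a factor $n$. Our preprocessing is a weighted version of the sparsification in the same paper. Flows that switch a single path have been used for the permanent [5, 4], and thermodynamic integration with dependent samples for matchings [19]. Annealing has been analysed through transport costs in [12, 13], and the passage from a transport inequality to concentration along a trajectory follows [10]. The new ingredients are Theorem 6, the rates which make it uniform, and their use to bound the error and the work together away from equilibrium.

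Section 2 introduces the subgraphs and reduces the total edge weight to $\tilde{\mathrm O}(n)$. Section 3 presents the algorithm and the main result, Theorem 4, assuming a guarantee for the trajectory. That guarantee is proved in Section 4. Section 5 gives the lower bound.

## 2 Spins, subgraphs and the total edge weight

The problem we solve is the following.

> INSTANCE: Interactions $J_{ij}\ge0$ and fields $h_i\ge0$ on $n\ge3$ sites, and an accuracy $\epsilon\in(0,1]$.
>
> OUTPUT: An approximation, for every $t\ge0$, to
> $$Z(t)=\sum_{\sigma}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i(h_i+t)\sigma_i\Big).$$

A number $\tilde a$ approximates $a$ *within ratio* $1+\epsilon$ if $a/(1+\epsilon)\le\tilde a\le a(1+\epsilon)$. The problem of [15] is the case of equal fields and $t=0$, since reversing all spins changes the sign of a uniform field. As there, real arithmetic and standard functions have unit cost. We also charge unit cost for rounding and for drawing a uniform random number from $[0,1]$. Throughout, $L=\ln(n/\epsilon)$.

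We shall merge some sites, so we need a slightly more general object. A *weighted system* is a simple graph $G=(V,E)$ with interactions $J_e>0$, fields $h_u\ge0$, and positive integer multiplicities $n_u$ summing to $n$. Its partition function $Z_G(t)$ is defined as above, with field $h_u+n_ut$ at $u$. Put

$$\lambda_e=\tanh J_e,\qquad \mu_u=\tanh(h_u+n_ut),\qquad \Lambda=n+\sum_{e\in E}\lambda_e .$$

For $X\subseteq E$, let $\mathrm{odd}(X)$ be the set of vertices of odd degree in $X$, and define

$$w(X)=\prod_{e\in X}\lambda_e\prod_{u\in\mathrm{odd}(X)}\mu_u,\qquad Z'=\sum_{X\subseteq E}w(X),\qquad \pi(X)=\frac{w(X)}{Z'}.$$

For $t>0$ we also need the factor by which a change of parity at $u$ multiplies the weight:

$$\alpha_u(X)=\begin{cases}1/\mu_u&\text{if }u\in\mathrm{odd}(X),\\ \mu_u&\text{otherwise.}\end{cases}$$

The first lemma is the classical high-temperature expansion, together with a consequence of it.

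**Lemma 1** *For $t>0$ we have $Z_G(t)=A(t)Z'$, where*
$$A(t)=\prod_{u}2\cosh(h_u+n_ut)\prod_e\cosh J_e.$$
*Moreover, $\mathbf E_\pi[\alpha_u]\le1$ for every $u\in V$.*

**Proof** The term of $Z_G(t)$ indexed by $\sigma$ equals

$$2^{-|V|}A(t)\prod_{e=\{u,v\}}(1+\lambda_e\sigma_u\sigma_v)\prod_u(1+\mu_u\sigma_u).$$

Expand the first product as a sum over $X\subseteq E$, and average over each spin. A vertex $u$ contributes $\mu_u$ if it is odd in $X$, and $1$ otherwise. This proves the first claim. If an extra factor $\sigma_u$ is inserted, the two contributions of $u$ are exchanged, so $w(X)$ becomes $w(X)\alpha_u(X)$. Hence $\mathbf E_\pi[\alpha_u]$ is the mean of the spin $\sigma_u$, which is at most 1. □

Our running time will be governed by $\Lambda^2$, and $\Lambda$ may initially be of order $n^2$. The next lemma removes this difficulty. It adapts Theorem 2 of [9] to unequal interactions and to fields.

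**Lemma 2** *In time $\mathrm O(n^2\log^3n)$ one can compute a weighted system $G$ with $\Lambda=\mathrm O(nL)$, and a number $C$, such that*
$$(1-\epsilon/16)\,Z(t)\le C\,Z_G(t)\le Z(t)\qquad\text{for all }t\ge0.$$

The proof uses three published facts. In a graph with positive integer capacities $c_e$, the *strength* $k_e$ of an edge is the largest $k$ such that $e$ lies in an induced subgraph all of whose cuts have capacity at least $k$.

(a) (Benczúr and Karger [2].) For a graph with $n$ vertices and $m$ edges, numbers $0<\tilde k_e\le k_e$ with $\sum_e c_e/\tilde k_e=\mathrm O(n)$ can be computed in time $\mathrm O(n+m\log^3n)$.

(b) (Karger and Stein [16].) For each integer $j\ge1$, a connected graph on at most $n$ vertices has at most $n^{2j}$ cuts whose capacity is at most $j$ times the minimum.

(c) (Edwards and Sokal [8].) The spins of a zero-field ferromagnet can be coupled with a random set of *open* edges, distributed according to the random-cluster measure, so that the ends of every open edge have equal spins. Given the states of all other edges, $e$ is open with probability $p_e=1-\exp(-2J_e)$ or $p_e/(2-p_e)=\tanh J_e$. In particular this probability is at least $\tanh J_e$.

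**Proof of Lemma 2** Give each pair $e$ of sites the capacity $c_e=\lfloor n\tanh J_e\rfloor$, and apply (a) to the pairs of positive capacity. Let $K=\ln(32n^5/\epsilon)$. Call an edge *strong* if $\tilde k_e\ge nK$, and call the components of the strong edges *blocks*.

The vertices of $G$ are the blocks. The multiplicity of a block is its size, its field is the sum of the fields in it, and the interaction between two blocks is the sum of the interactions joining them. Since $\tanh$ is subadditive and no edge between blocks is strong,

$$\Lambda-n\le\sum_{e\text{ between blocks}}\frac{c_e+1}{n}\le K\sum_{e:\,c_e>0}\frac{c_e}{\tilde k_e}+n=\mathrm O(nL).$$

Let $\ln C$ be the sum of the interactions inside blocks. Then $C\,Z_G(t)/Z(t)$ is the probability, in the original system, that the spins are constant on every block.

Consider a strong edge $\{i,j\}$. It lies in an induced subgraph $H$ whose cuts all have capacity at least $nK$. Replace the fields by interactions with one extra site. This preserves the distribution of $\sigma_i\sigma_j$ and allows us to apply (c). If $\sigma_i\ne\sigma_j$, then some cut of $H$ has no open edge. For a given cut of capacity $c$, this has probability at most $\prod_e(1-\tanh J_e)\le\exp(-c/n)$. Grouping the cuts by $k=\lfloor c/nK\rfloor$ and using (b), we get

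$$\Pr(\sigma_i\ne\sigma_j)\le\sum_{k\ge1}n^{2(k+1)}\exp(-kK)\le2n^4\exp(-K)=\frac{\epsilon}{16n}.$$

A union bound over a spanning forest of the strong edges completes the proof. □

## 3 Estimating the partition function along one trajectory

Fix a weighted system. We lower the field according to a time parameter $s\ge0$, defining $t=t(s)$ by

$$\tanh t(s)=\exp(-s).$$

A subscript $s$ indicates that a quantity is evaluated at this field. Explicitly, $\mu_u(s)=(1-y)/(1+y)$ with $y=\exp(-2h_u)\tanh(s/2)^{n_u}$. Thus $\mu_u$ is smooth and positive on $[0,\infty)$, and $\mu_u(0)=1$. Under $\pi_0$ the edges are therefore independent, $e$ being present with probability $\lambda_e/(1+\lambda_e)$, and

$$Z'_0=\prod_e(1+\lambda_e).$$

Since the derivative of $\ln\tanh x$ is $2/\sinh2x$, we have

$$b_u(s):=-\frac{d}{ds}\ln\mu_u(s)=\frac{n_u\sinh 2t}{\sinh(2h_u+2n_ut)}\in[0,1]. \tag{1}$$

The upper bound holds because $\sinh(kx)\ge k\sinh x$ for $k\ge1$ and $x\ge0$. The observable of interest is

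$$M_s(X)=\sum_{u\in\mathrm{odd}(X)}b_u(s).$$

It lies in $[0,n]$, and $\frac{d}{ds}w_s(X)=-M_s(X)w_s(X)$. Consequently

$$\frac{d}{ds}\ln Z'_s=-\mathbf E_{\pi_s}[M_s]. \tag{2}$$

Our plan is to integrate (2), replacing the expectation by the value of $M_s$ on one evolving subgraph. For a tolerance $\xi\in(0,1/8]$, let

$$S=\lceil\ln(2n/\xi)\rceil,\qquad R=\lceil n/\xi\rceil,$$

and call the multiples of $1/R$ in $[0,S]$ *grid points*. The following guarantee is proved in Section 4.

**Theorem 3** *There is a randomised algorithm which, given a weighted system and $\xi\in(0,1/8]$, outputs a positive number $Y_s$ for each grid point $s$. With probability at least $3/4$,*
$$|\ln Y_s-\ln Z'_s|\le\xi\qquad\text{at every grid point.}$$
*Its running time is $\mathrm O(\Lambda^2\xi^{-2}\log^4(n/\xi))$ on every execution.*

The approximation scheme is as follows.

**Step 1.** Compute $G$ and $C$ as in Lemma 2.

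**Step 2.** Apply Theorem 3 to $G$ with $\xi=\epsilon/8$. Store the numbers $Y_s$ and the product $C\prod_e\cosh J_e$.

**Step 3.** To answer a query $t\ge0$, put $t'=\max\{t,t(S)\}$. Let $s$ be the largest grid point not exceeding $-\ln\tanh t'$, and return
$$\hat Z(t)=C\,A(t')\,Y_s.$$

**Theorem 4** *For all non-negative interactions and fields, and all $\epsilon\in(0,1]$, Steps 1 and 2 take time $\mathrm O(n^2\epsilon^{-2}\log^6(n/\epsilon))$, and each query takes time $\mathrm O(n)$. With probability at least $3/4$, $\hat Z(t)$ approximates $Z(t)$ within ratio $1+\epsilon$ simultaneously for all $t\ge0$.*

**Proof** The time bounds follow from Lemma 2 and Theorem 3, since $\Lambda=\mathrm O(nL)$. Suppose that the event in Theorem 3 occurs. There are four sources of error in $\ln\hat Z(t)$.

1. Replacing $Z(t)$ by $C\,Z_G(t)$ costs at most $-\ln(1-\epsilon/16)\le\xi$.
2. We have $\tanh t(S)\le\xi/2n$, so $t(S)\le\xi/n$. The derivative of $\ln Z_G(t)$ is the mean of $\sum_u n_u\sigma_u$, which is at most $n$ in absolute value. So replacing $t$ by $t'$ costs at most $\xi$.
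3. By Lemma 1 it remains to approximate $Z'$. By (2), rounding its time parameter to a grid point costs at most $n/R\le\xi$.
4. Replacing $Z'_s$ by $Y_s$ costs at most $\xi$.

The total is at most $4\xi=\epsilon/2\le\ln(1+\epsilon)$. □

**Remarks** (i) If $\sum_{i<j}\tanh J_{ij}=\mathrm O(n)$, as on any graph of bounded degree, Step 1 can be omitted. The running time is then $\mathrm O(n^2\epsilon^{-2}\log^4(n/\epsilon))$.

(ii) Taking the pointwise median of $\mathrm O(\log\delta^{-1})$ independent runs reduces the failure probability to $\delta$.

## 4 An analysis of the annealed process

We first define the process at a fixed field, omitting the subscript $s$. Let $\rho_e(X)=1$ if $e\in X$, and $\rho_e(X)=\lambda_e$ otherwise. For $e=\{u,v\}$, the transition from $X$ to the symmetric difference $X\oplus e$ has rate

$$r_e(X)=\big(\alpha_u(X)+\alpha_v(X)\big)\rho_e(X).$$

Write $q(X)=\sum_e r_e(X)$ for the total rate.

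From the definition of the weights,

$$w(X\oplus e)=w(X)\,\alpha_u(X)\,\alpha_v(X)\,\frac{\rho_e(X)}{\rho_e(X\oplus e)}.$$

Also $\alpha_v(X\oplus e)=1/\alpha_v(X)$. Hence

$$\pi(X)\,\alpha_u(X)\,\rho_e(X)=\pi(X\oplus e)\,\alpha_v(X\oplus e)\,\rho_e(X\oplus e). \tag{3}$$

Adding (3) to the same identity with $u$ and $v$ exchanged shows that the rates are reversible with respect to $\pi$. With $\nabla_ef(X)=f(X\oplus e)-f(X)$, the generator and the Dirichlet form are

$$\mathcal Lf=\sum_e r_e\nabla_ef,\qquad \mathcal E(f)=-\mathbf E_\pi[f\mathcal Lf]=\tfrac12\,\mathbf E_\pi\Big[\sum_e r_e(\nabla_ef)^2\Big].$$

Individual rates can be very large in a weak field. Their mean, however, is small.

**Lemma 5** *For every $T\subseteq E$, every edge $e$ and each end $u$ of $e$,*
$$\sum_{U:\ e\in T\oplus U}\pi(U)\,\alpha_u(U)\le\rho_e(T). \tag{4}$$
*Furthermore, $\mathbf E_\pi[q]\le4\Lambda$.*

**Proof** Let $e=\{u,v\}$. By Lemma 1, $\sum_{U\not\ni e}\pi(U)\alpha_u(U)\le1$. By (3) and Lemma 1,

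$$\sum_{U\ni e}\pi(U)\alpha_u(U)=\lambda_e\sum_{U\not\ni e}\pi(U)\alpha_v(U)\le\lambda_e.$$

These are the two cases of (4). Together they give $\mathbf E_\pi[\alpha_u\rho_e]\le2\lambda_e$. Now sum over all edges and both ends. □

The central fact of the paper is the following inequality.

**Theorem 6** *Let $M(X)=\sum_{u\in\mathrm{odd}(X)}b_u$, where $|b_u|\le1$ for all $u$. Then every real function $g$ on subgraphs satisfies*
$$|\mathrm{Cov}_\pi(M,g)|\le\mathbf E_\pi\Big[\sum_e r_e\,|\nabla_eg|\Big].$$

We postpone its proof to the end of the section, and first show how it is used.

The *annealed process* $(X_s)_{0\le s\le S}$ with speed $\tau>0$ starts from distribution $\pi_0$ and has generator $\tau\mathcal L_s$ at time $s$. Its state space is finite and its rates are continuous in $s$. Put $D_s(X)=\mathbf E_{\pi_s}[M_s]-M_s(X)$, so that $|D_s|\le n$ and, by (2),

$$\frac{d}{ds}\pi_s=D_s\pi_s.$$

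Define

$$Y_s=Z'_0\exp\Big(-\int_0^sM_x(X_x)\,dx\Big),\qquad W_s=\int_0^sD_x(X_x)\,dx,\qquad Q_s=\int_0^sq_x(X_x)\,dx.$$

By (2), $W_s=\ln Y_s-\ln Z'_s$ is the error of the estimator $Y_s$. The quantity $\tau Q_s$ measures the work done. In general $X_s$ does not have distribution $\pi_s$, and the next lemma allows for this. Its first part is Jarzynski's identity [14].

**Lemma 7** *Let $0\le s\le S$.*

(i) *For every function $g$, $\mathbf E[\exp(W_s)\,g(X_s)]=\mathbf E_{\pi_s}[g]$.*

(ii) *If $\xi,Q^*>0$ and $\tau\xi\ge10Q^*$, then*
$$\Pr\big(|W_s|>\xi\text{ and }Q_s\le Q^*\big)\le2\exp\Big(-\frac{\tau\xi^2}{20Q^*}\Big).$$

**Proof** For real $\theta$ and $\kappa\ge0$, let

$$\nu_s(X)=\mathbf E\big[\exp(\theta W_s-\kappa Q_s)\,\mathbf 1\{X_s=X\}\big].$$

The forward equation for this weighted distribution is

$$\frac{d}{ds}\nu_s=\tau\,\nu_s\mathcal L_s+(\theta D_s-\kappa q_s)\,\nu_s.$$

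By reversibility, the density $f_s=\nu_s/\pi_s$ satisfies

$$\frac{d}{ds}f_s=\tau\mathcal L_sf_s+\big((\theta-1)D_s-\kappa q_s\big)f_s,\qquad f_0=1. \tag{5}$$

For $\theta=1$ and $\kappa=0$ the solution is $f_s\equiv1$. This proves (i).

For (ii) we drop the subscript $s$. From (5) and the derivative of $\pi$,

$$\frac{d}{ds}\mathbf E_\pi[f^2]=-2\tau\,\mathcal E(f)+(2\theta-1)\,\mathbf E_\pi[Df^2]-2\kappa\,\mathbf E_\pi[qf^2]. \tag{6}$$

Now $\mathbf E_\pi[Df^2]=-\mathrm{Cov}_\pi(M,f^2)$, and Theorem 6 applies by (1). Together with the Cauchy–Schwarz inequality, it gives

$$\begin{aligned}
|\mathbf E_\pi[Df^2]|&\le\sum_{X,e}\pi(X)\,r_e(X)\,|\nabla_ef(X)|\,|f(X)+f(X\oplus e)|\\
&\le\sqrt{2\,\mathcal E(f)}\,\sqrt{4\,\mathbf E_\pi[qf^2]}.
\end{aligned}$$

For the last factor we used $(a+b)^2\le2a^2+2b^2$ and reversibility.

Choose $\kappa=(2\theta-1)^2/(2\tau)$. Then $|2\theta-1|\sqrt{8ab}\le2\tau a+2\kappa b$ for all $a,b\ge0$, so the right-hand side of (6) is at most zero. Therefore

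$$\mathbf E[\exp(\theta W_s-\kappa Q_s)]=\mathbf E_{\pi_s}[f_s]\le\mathbf E_{\pi_s}[f_s^2]^{1/2}\le1.$$

If $|\theta|\ge1$, then $\kappa\le5\theta^2/\tau$. Take $\theta=\pm\tau\xi/(10Q^*)$. By Markov's inequality, each of the two events $\{\pm W_s>\xi,\ Q_s\le Q^*\}$ has probability at most

$$\exp\big(-|\theta|\xi+5\theta^2Q^*/\tau\big)=\exp\big(-\tau\xi^2/(20Q^*)\big).\qquad\square$$

Part (ii) says that the error is unlikely to be large while the work is small. Part (i), with Lemma 5, bounds the work while the error is small. The next proof combines the two.

**Proof of Theorem 3** Set

$$Q^*=160\Lambda S,\qquad \tau=20\,Q^*\xi^{-2}\ln(40RS).$$

The algorithm simulates the annealed process at speed $\tau$ and outputs $Y_s$ at the grid points.

*Accuracy.* Let $\mathcal B$ be the event that some grid point $s$ has both $|W_s|>\xi$ and $Q_s\le Q^*$. There are $RS$ positive grid points, and $W_0=0$. So Lemma 7(ii) gives $\Pr(\mathcal B)\le1/20$.

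Suppose that $\mathcal B$ does not occur, and let $s$ be any time with $Q_s\le Q^*$. As $Q$ is non-decreasing, the same bound holds at the last grid point not exceeding $s$. Hence $W_s\ge-\xi-n/R\ge-1/4$, and so $2\exp(W_s)\ge1$. Outside $\mathcal B$ we therefore have

$$\min\{Q_S,Q^*\}\le\int_0^S\mathbf 1\{Q_s\le Q^*\}\,q_s(X_s)\,ds\le2\int_0^S\exp(W_s)\,q_s(X_s)\,ds.$$

By Lemmas 7(i) and 5, the right-hand side has expectation at most $8\Lambda S=Q^*/20$. Thus the probability that $\mathcal B$ fails to occur and $Q_S\ge Q^*$ is at most $1/20$. It follows that, with probability at least $9/10$,

$$Q_S<Q^*\quad\text{and}\quad|W_s|\le\xi\text{ at every grid point.} \tag{7}$$

*Simulation.* We use event-driven simulation [3] with thinning [18]. Write $\alpha_u^{(s)}$ for $\alpha_u$ at time $s$. Let $k$ be an integer and $s\in[k,k+1]$. By (1), $\alpha_u^{(s)}(X)$ is within a factor 3 of $\alpha_u^{(k)}(X)$.

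During this interval, when the state is $X$, each pair $(u,e)$ with $u\in e$ is *proposed* at rate $3\tau\alpha_u^{(k)}(X)\rho_e(X)$. A proposal at time $s$ flips $e$ with probability $\alpha_u^{(s)}(X)/(3\alpha_u^{(k)}(X))$. This realises the required rates exactly, and the total rate of proposals is at most $9\tau q_s(X_s)$.

For each vertex $u$ we keep the numbers $\rho_e(X)$, $e\ni u$, in a binary tree of partial sums. A further tree holds the numbers $\alpha_u^{(k)}(X)\sum_{e\ni u}\rho_e(X)$, and is rebuilt at integer times. Between proposals and integer times all proposal rates are constant. So the waiting time is exponential, and the next proposal can be selected in time $\mathrm O(\log n)$. A flip changes four leaves, and also costs $\mathrm O(\log n)$.

The integral defining $Y_s$ is computed exactly. An interval $[a,a']$ during which $u$ is odd contributes $\ln(\mu_u(a)/\mu_u(a'))$ to it. We add the outstanding contribution of $u$ whenever $u$ becomes even, and those of all odd vertices at each grid point. This costs $\mathrm O(1)$ per flip and $\mathrm O(n)$ per grid point.

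*Running time.* We abandon the run, with arbitrary positive output, if the number of proposals exceeds $180\tau Q^*$. Consider the process stopped at time $S$ or when $Q_s$ reaches $Q^*$, whichever is earlier. Its integrated proposal rate, and hence its expected number of proposals, is at most $9\tau Q^*$. So the probability that (7) holds and the run is nevertheless abandoned is at most $1/20$. The algorithm succeeds with probability at least $17/20$.

Its running time is $\mathrm O(|E|+nRS+\tau Q^*\log n)$. Since $\Lambda\ge n$, the last term dominates, and it is $\mathrm O(\Lambda^2\xi^{-2}\log^4(n/\xi))$. □

It remains to prove the covariance inequality.

**Proof of Theorem 6** For each $\Delta\subseteq E$, fix a family $\Gamma(\Delta)$ of edge-disjoint directed simple paths in $\Delta$ whose ends are the vertices of $\mathrm{odd}(\Delta)$, each occurring once. Such a family exists: join an odd vertex to another odd vertex in its component, delete the edges of this path, and repeat. Any edges left over play no part in the argument.

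*Splitting the covariance.* Let $\eta_u(I)=1$ if $u\in\mathrm{odd}(I)$, and $\eta_u(I)=-1$ otherwise. For a path $\gamma$ with ends $a$ and $z$, put

$$\chi_\gamma(I)=b_a\eta_a(I)+b_z\eta_z(I).$$

Only vertices of $\mathrm{odd}(I\oplus F)$ contribute to $M(I)-M(F)$, and such a vertex $u$ contributes $b_u\eta_u(I)$. Thus

$$\begin{aligned}
\mathrm{Cov}_\pi(M,g)&=\sum_{I,F}\pi(I)\pi(F)\big(M(I)-M(F)\big)g(I)\\
&=\sum_{I,F}\ \sum_{\gamma\in\Gamma(I\oplus F)}\pi(I)\pi(F)\,\chi_\gamma(I)\,g(I).
\end{aligned}\tag{8}$$

*Switching one path.* Fix $I$ and $F$, let $\Delta=I\oplus F$, and let $\gamma\in\Gamma(\Delta)$. Let $v_0,\dots,v_k$ be the vertices of $\gamma$, and $e_i=\{v_i,v_{i+1}\}$ its edges. For $0\le i\le k$ define

$$T_i=I\oplus\{e_0,\dots,e_{i-1}\},\qquad U_i=F\oplus\{e_0,\dots,e_{i-1}\},$$

$$\Phi_i=\pi(T_i)\,\alpha_{v_i}(T_i)\;\pi(U_i)\,\alpha_{v_i}(U_i).$$

Note that $T_i\oplus U_i=\Delta$ for every $i$.

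We claim that $\Phi_i$ is independent of $i$. For $i<k$, apply (3) with $e=e_i$ and $u=v_i$ to both $T_i$ and $U_i$, and multiply the two identities. The edge $e_i$ belongs to exactly one of the two subgraphs, both before and after the flip. So the factors $\rho_{e_i}$ contribute $\lambda_{e_i}$ to each side, and $\Phi_i=\Phi_{i+1}$.

The vertices $v_0$ and $v_k$ are odd in $\Delta$, so each has opposite parities in the two subgraphs. The factors $\alpha$ therefore cancel in $\Phi_0$ and in $\Phi_k$. We conclude that

$$\pi(I)\pi(F)=\Phi_i=\pi(I\oplus\gamma)\,\pi(F\oplus\gamma)\qquad(0\le i\le k). \tag{9}$$

For fixed $\Delta$ and $\gamma$, the map $(I,F)\mapsto(I\oplus\gamma,F\oplus\gamma)$ is an involution on the pairs with symmetric difference $\Delta$. It preserves $\pi(I)\pi(F)$ by (9), and it changes the sign of $\chi_\gamma(I)$. Hence we may replace $g(I)$ in (8) by $\frac12\big(g(I)-g(I\oplus\gamma)\big)$. Using $|\chi_\gamma|\le2$, the triangle inequality along $\gamma$, and (9), we obtain

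$$|\mathrm{Cov}_\pi(M,g)|\le\sum_{I,F}\ \sum_{\gamma\in\Gamma(I\oplus F)}\ \sum_{0\le i<|\gamma|}\Phi_i\,|\nabla_{e_i}g(T_i)|. \tag{10}$$

*Encoding.* The map

$$(I,F,\gamma,i)\longmapsto(T,U,e,u)=(T_i,U_i,e_i,v_i)$$

is injective. Indeed, $T\oplus U=\Delta$ determines $\Gamma(\Delta)$. The paths in this family are edge-disjoint, so $e$ determines $\gamma$ and $i$. Undoing the first $i$ flips then recovers $I$ and $F$.

Every quadruple in the image satisfies $u\in e$ and $e\in T\oplus U$. So the right-hand side of (10) is at most

$$\sum_T\sum_e\sum_{u\in e}\pi(T)\,\alpha_u(T)\,|\nabla_eg(T)|\sum_{U:\ e\in T\oplus U}\pi(U)\,\alpha_u(U).$$

By (4), the innermost sum is at most $\rho_e(T)$. Since $\sum_{u\in e}\alpha_u(T)\rho_e(T)=r_e(T)$, the theorem follows. □

## 5 A lower bound

In [15] an instance is presented as a matrix of interactions. For that presentation, a standard argument shows that the exponent of $n$ in Theorem 4 cannot be reduced.

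**Theorem 8** *Suppose a randomised algorithm approximates the partition function of every zero-field ferromagnet on $n$ sites within ratio 2, with probability at least $3/4$. If it accesses the instance by reading entries $J_{ij}$, then in the worst case it reads at least $\frac12\binom n2$ of them.*

**Proof** Suppose the algorithm never reads more than $N$ entries. Run it on the zero matrix, for which $Z=2^n$. Some pair $\{i,j\}$ is read with probability at most $N/\binom n2$. Changing this one interaction to 3 multiplies $Z$ by $\cosh3>4$, so no output is acceptable for both instances. With the same random choices, the two executions agree unless that pair is read. The algorithm therefore fails on the second instance with probability at least $3/4-N/\binom n2$. This must be at most $1/4$. □

Theorem 8 says nothing about the dependence on $\epsilon$, or about sparse systems presented as lists of edges. Subquadratic schemes are known for some sparse spin systems with strong decay of correlations [1]. We leave open whether one exists for bounded-degree ferromagnets at every temperature.
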